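# A short proof of consistency for Bayesian spatial monotonic regression with normal responses

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We revisit the posterior consistency theorem of Rohrbeck, Costain and Frigessi for bounded monotonic regression functions in several regions, with normal responses, absolutely continuous covariate distributions and a marked point process prior. We give a short, self-contained proof in which two residual statistics per region, a tail frequency and a mean cosine, exclude all alternatives at once. No sieve, covering number, uniform law of large numbers or maximum likelihood estimator is needed, and the true functions may be discontinuous. If the regional sample sizes have bounded ratios, the proof applies to every variance prior whose support contains the truth. If such a prior makes the variances independent, the sample sizes may grow at arbitrary rates. The original statement carries no proviso of this kind, but it needs one: for every diverging sequence of sample sizes with unbounded ratios, we construct a counterexample.

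*Some key words*: Isotonic regression; Marked point process; Posterior consistency; Residual; Spatial dependence; Unbalanced sample sizes.

## 1. INTRODUCTION

Monotonic regression allows a response to depend on several explanatory variables without a prescribed functional form. Saarela & Arjas (2011) model the regression function as a step function generated by marked point processes. Rohrbeck et al. (2018) couple several such functions through a Gibbs prior, so that neighbouring regions share information. Their Theorem 1 asserts that, for normal responses and continuous true functions, the posterior is almost surely consistent in Hellinger distance as the smallest regional sample size grows.

Hellinger consistency is usually derived from prior mass near the truth together with control of the size of the model. Barron et al. (1999) and Ghosal et al. (1999) bound the entropy of a sieve, while Walker & Hjort (2001) bound the maximized likelihood ratio. For normal regression with unknown variance, Choi & Schervish (2007) combine residual-based tests with a covering of the regression functions. Entropy bounds also underlie the recent contraction rates of Kim & Mak (2026) for a different isotonic prior. Rohrbeck et al. (2018) place their theorem in the framework of Barron et al. (1999) and Walker & Hjort (2001). Their proof is in supplementary material that we have not seen, so our comparison is with these general methods.

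A second line of work starts from Schwartz (1965), who showed that prior mass on Kullback–Leibler neighbourhoods suffices for weak consistency, and asks when weak consistency implies more (Walker et al., 2005). Bariletto et al. (2025) develop this idea for parametric models. Bariletto & Walker (2026, Proposition 2) apply it to normal mixtures whose scale is bounded away from zero. These works are the closest in spirit to ours.

Our approach applies the idea to the one-dimensional distribution of the residual about the true regression function. Under any candidate parameter, this residual is a bounded variable plus independent normal noise. Two explicit inequalities show that its distribution can resemble the true one only if both the regression function and the variance are nearly correct. The size of the class of monotonic functions therefore plays no part. Monotonicity is needed only to show that the prior has mass near the truth, and Schwartz's argument, which we give in full, completes the proof.

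One correction to the original statement is required. It permits both an arbitrary joint prior on the variances and arbitrarily unbalanced sample sizes, and in that generality it is false. We prove it for all the permitted priors when the sample sizes have bounded ratios, and show that this is exactly the range in which it holds for all of them. We also prove it for unrestricted sample sizes under a condition that includes independent variance priors, the choice made in the simulations of Rohrbeck et al. (2018).

## 2. MODELLING AND CONSISTENCY

### 2·1. *Likelihood and notation*

Let $X\subset\mathbb R^m$ be a closed set of finite volume, and let $\preceq$ denote the componentwise order. In region $k$ $(k=1,\ldots,K)$, the covariates $x_{k,1},x_{k,2},\ldots$ are independent draws from a distribution $G_k$ on $X$. Given all covariates, the responses are independent, with

$$
y_{k,t}\sim \mathrm{Normal}\{\lambda_k(x_{k,t}),\theta_k\},\qquad \theta_k>0 .
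$$

The data $\mathcal D$ consist of the first $T_k$ pairs from each region. We write $T=(T_1,\ldots,T_K)$ and $|T|=\sum_kT_k$. All regression functions are measurable and take values in a fixed interval $[\delta_{\min},\delta_{\max}]$. After an affine transformation of the responses, which preserves Hellinger distances and the form of the prior below, this interval is $[0,1]$.

The true parameters are $\Lambda=(\lambda_1,\ldots,\lambda_K)$ and $\Theta=(\theta_1,\ldots,\theta_K)$, with probability $P$ and expectation $E$. A candidate is written $(\tilde\Lambda,\tilde\Theta)$, with probability $\tilde P$ and expectation $\tilde E$; the law of the covariates is unchanged. With $f$ the normal density, the Hellinger distance $H_k$ is given by

$$
H_k^2=1-\iint\big[f\{y\mid\tilde\lambda_k(x),\tilde\theta_k\}\,f\{y\mid\lambda_k(x),\theta_k\}\big]^{1/2}\,\mathrm dy\,G_k(\mathrm dx),
$$

and we set $U_\epsilon=\{\max_kH_k\le\epsilon\}$. It is easier to work with

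$$
\rho_k=\|\tilde\lambda_k-\lambda_k\|_k^2+|\tilde\theta_k-\theta_k|,
$$

where $\|\cdot\|_k$ is the norm of $L^2(G_k)$. By Jensen's inequality, the Kullback–Leibler divergence $\kappa_k$ for one observation satisfies

$$
2H_k^2\le\kappa_k=\frac12\left(\log\frac{\tilde\theta_k}{\theta_k}+\frac{\theta_k+\|\tilde\lambda_k-\lambda_k\|_k^2}{\tilde\theta_k}-1\right). \tag{1}
$$

Hence both $\kappa_k$ and $H_k$ tend to zero with $\rho_k$. We omit the index $k$ in statements about a single region.

### 2·2. *The prior and its support*

We first recall the prior $\phi$ for one function. Write $X=X_1\cup\cdots\cup X_I$, where each $X_i$ has dimension at least one and carries the uniform distribution of its own dimension. The total number of points is geometric on $\{0,1,\ldots\}$ with parameter $1/\eta$, where $\eta>1$. All allocations $(n_1,\ldots,n_I)$ of this total are equally likely. The locations $\xi_{i,j}$ $(j=1,\ldots,n_i)$ are independent and uniform on $X_i$. Given the locations, the marks $\delta_{i,j}\in[0,1]$ are jointly uniform, subject to $\delta_{i,j}\le\delta_{i',j'}$ whenever $\xi_{i,j}\preceq\xi_{i',j'}$. Finally,

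$$
\tilde\lambda(x)=\max\{\delta_{i,j}:\xi_{i,j}\preceq x\},\qquad \max\emptyset=0 . \tag{2}
$$

**LEMMA 1.** *If $G$ is absolutely continuous and $\lambda:X\to[0,1]$ is monotonic, then $\phi(\|\tilde\lambda-\lambda\|<2a)>0$ for every $a>0$.*

This is the form we need of the approximation property behind the construction of Saarela & Arjas (2011). All proofs are in the Appendix.

Given a probability distribution $\pi$ for the variances, the joint prior is

$$
\Pi(\mathrm d\tilde\Lambda,\mathrm d\tilde\Theta)\propto w(\tilde\Lambda)\,\pi(\mathrm d\tilde\Theta)\prod_{k=1}^K\phi(\mathrm d\tilde\lambda_k),
$$

where

$$
w(\tilde\Lambda)=\exp\Big\{-\omega\sum_{k<k'}d_{k,k'}\int_X(\tilde\lambda_k^p-\tilde\lambda_{k'}^p)(\tilde\lambda_k-\tilde\lambda_{k'})\,\mathrm dx\Big\}
$$

and the constants $\omega\ge0$, $d_{k,k'}\ge0$ and $p>0$ are fixed. The integrand lies in $[0,1]$, so there is a constant $w_0$ such that

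$$
0<w_0\le w\le1 . \tag{3}
$$

### 2·3. *Two residual statistics*

Let $r=y-\lambda(x)$ be the residual about the true function. The next result takes the place of the usual bound on the size of the model.

**LEMMA 2.** *For each $a\in(0,\theta)$ there are $s>1$ and $h>0$ such that every candidate $\tilde\lambda:X\to[0,1]$, $\tilde\theta>0$ with $\rho\ge6a$ satisfies*

$$
\tilde E\{g(r)\}\le E\{g(r)\}-2h \tag{4}
$$

*for at least one of the two functions $g(r)=1(r>s)$ and $g(r)=\cos r$.*

A candidate whose variance is too small produces too few large residuals, because a bounded error in the mean cannot make up for a lighter normal tail. Any other distant candidate spreads the residuals too widely, which lowers their mean cosine. The lemma quantifies an elementary case of the theorem of Cramér (1936): a normal variable has no bounded, non-degenerate independent summand.

### 2·4. *Posterior consistency*

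**THEOREM 1.** *Suppose that each $G_k$ is absolutely continuous, each $\lambda_k:X\to[0,1]$ is monotonic, and every neighbourhood of $\Theta$ has positive $\pi$-probability. Assume that one of the following holds:*

(a) *the ratio $\max_kT_k/\min_kT_k$ remains bounded;*

(b) *the variances are independent under $\pi$ or, more generally, $\pi$ has a density with respect to a product $\nu_1\times\cdots\times\nu_K$ of probability measures, and this density is bounded above everywhere and bounded away from zero near $\Theta$.*

*Then, for every $\epsilon>0$, both $\Pi(U_\epsilon^c\mid\mathcal D)$ and $\Pi(\max_k\rho_k\ge\epsilon\mid\mathcal D)$ tend to zero almost surely as $\min_kT_k\to\infty$.*

The first limit is the conclusion of Rohrbeck et al. (2018, Theorem 1). Two of their assumptions are not needed: continuity of $\lambda_k$, and positivity of $G_k$ on all non-degenerate subsets of $X$. In particular, the theorem covers the threshold effects that motivate their model. No condition is placed on the tails of $\pi$ under (a), or of $\nu_1,\ldots,\nu_K$ under (b).

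## 3. UNBALANCED SAMPLE SIZES

The original statement assumes neither (a) nor (b). The following result shows that they cannot both be omitted, whatever the covariate distributions and the constants in §2·2.

**PROPOSITION 1.** *Let $K\ge2$, and let $\lambda_k\equiv0$ and $\theta_k=1$ for all $k$. Take any sequence of sample sizes for which $\min_kT_k\to\infty$ and $\max_kT_k/\min_kT_k$ is unbounded. Then there is a prior $\pi$, with a Lebesgue density and positive mass on every neighbourhood of $\Theta$, such that $\Pi(U_{1/4}\mid\mathcal D)\to0$ in probability along a subsequence.*

Hence, along a given diverging sequence of sample sizes, the original statement is true if and only if (a) holds. In the counterexample, the largest region determines its own variance very precisely. The prior associates such precise values with a wrong variance in a second region, whose sample is too small to overturn the association. The proposition is not used in the proof of Theorem 1.

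## 4. DISCUSSION

Monotonicity, absolute continuity and the point process construction enter the proof of Theorem 1 only through Lemma 1. The theorem therefore remains true if $\phi$ is replaced by any prior on $[0,1]$-valued functions that has each $\lambda_k$ in its $L^2(G_k)$ support. Likewise, $w$ may be replaced by any interaction that satisfies (3).

Lemma 2 relies on normal errors and a known bound on the regression functions, both of which belong to the setting of the original theorem. We have not treated the binomial responses or the unbounded intercepts that Rohrbeck et al. (2018) use in their numerical work, and we obtain no contraction rate.

## APPENDIX

Apart from the strong law of large numbers and basic integration theory, we use two standard results. Lebesgue's density theorem states that, for a measurable $S\subset\mathbb R^m$ and almost every $x\in S$, the proportion of a ball centred at $x$ that lies in $S$ tends to one as the ball shrinks. The inequality of Hoeffding (1963) states that an average of $n$ independent variables in $[-1,1]$ exceeds its mean by $h>0$ or more with probability at most $\exp(-nh^2/2)$.

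### *Proof of Lemma 1*

For each $i$, draw an infinite sequence $\xi_{i,1},\xi_{i,2},\ldots$ of uniform points in $X_i$, all independently. Let

$$
\lambda^{(n)}(x)=\max\{\lambda(\xi_{i,j}):\ \xi_{i,j}\preceq x,\ i\le I,\ j\le n\},
$$

which increases with $n$ and is at most $\lambda(x)$ by monotonicity.

Apply the density theorem to the sets $\{\lambda>q\}$ with $q$ rational. The orthant $\{u:u\preceq x\}$ fills a proportion $2^{-m}$ of every ball centred at $x$. Thus, for almost every $x\in X$ and every rational $q<\lambda(x)$, the set $\{u\in X:u\preceq x,\ \lambda(u)>q\}$ has positive volume, and so almost surely contains some $\xi_{i,j}$. It follows that $\lambda^{(n)}(x)\to\lambda(x)$ almost surely for $G$-almost every $x$. By bounded convergence, we can fix $n$ such that $\|\lambda^{(n)}-\lambda\|<a$ with positive probability.

Under $\phi$, there is therefore positive probability that $n_1=\cdots=n_I=n$ and that the locations are distinct and satisfy $\|\lambda^{(n)}-\lambda\|<a$. Given such locations, the admissible marks form a convex set with non-empty interior, which contains the vector $\{\lambda(\xi_{i,j})\}$. So, with positive conditional probability, $|\delta_{i,j}-\lambda(\xi_{i,j})|<a$ for all $i$ and $j$. Then (2) gives $|\tilde\lambda-\lambda^{(n)}|<a$ everywhere, and $\|\tilde\lambda-\lambda\|<2a$. $\square$

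### *Proof of Lemma 2*

Under the candidate, $r=b(x)+\tilde\theta^{1/2}Z$, where $b=\tilde\lambda-\lambda$ satisfies $|b|\le1$, and $Z$ is standard normal and independent of $x$. Choose $s>1$ so large that $(s-1)/(\theta-a)^{1/2}>s/\theta^{1/2}$.

If $\tilde\theta\le\theta-a$, then

$$
\tilde P(r>s)\le \mathrm{pr}\{Z>(s-1)/(\theta-a)^{1/2}\}<P(r>s).
$$

Otherwise $\tilde\theta-\theta\ge|\tilde\theta-\theta|-2a$. Since $\cos u\le1-u^2/3$ for $|u|\le1$, and $\rho\ge6a$,

$$
\tilde E(\cos r)=e^{-\tilde\theta/2}\int\cos b\,\mathrm dG\le e^{-\tilde\theta/2-\|b\|^2/3}\le e^{-\theta/2+a-\rho/3}\le e^{-\theta/2-a}<e^{-\theta/2}=E(\cos r).
$$

The gaps in the two strict inequalities do not depend on the candidate. Take $2h$ to be the smaller one. $\square$

### *Proof of Theorem 1*

Let $V_a=\{\max_k\rho_k<6a\}$. By (1), it suffices to show that $\Pi(V_a^c\mid\mathcal D)\to0$ almost surely for all small $a>0$. Let $R_T$ be the likelihood ratio of the candidate to the truth, so that

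$$
\Pi(A\mid\mathcal D)=\int_AR_T\,\mathrm d\Pi\Big/\int R_T\,\mathrm d\Pi .
$$

We bound the two integrals as in Schwartz (1965).

For the denominator, fix any $c>0$. By Lemma 1, (1), (3) and the assumption on $\pi$, the set $\{\max_k\kappa_k<c\}$ has positive prior mass. For each candidate in this set, the strong law gives $\log R_T=-\sum_kT_k\{\kappa_k+o(1)\}$, so $e^{c|T|}R_T\to\infty$ almost surely. Fubini's theorem and Fatou's lemma then yield

$$
e^{c|T|}\int R_T\,\mathrm d\Pi\to\infty\quad\text{almost surely}. \tag{A1}
$$

For the numerator, Lemma 2 shows that $V_a^c$ lies in the union of $2K$ sets, each defined by (4) for one region $k$ and one function $g$. Let $A$ be one of these sets. Let $F_T$ be the event that the average of $g$ over the $T_k$ residuals in region $k$ is at least $E\{g(r)\}-h$. A change of measure and Hoeffding's inequality give

$$
E\Big(1_{F_T}\int_AR_T\,\mathrm d\Pi\Big)=\int_A\tilde P(F_T)\,\mathrm d\Pi\le\exp(-T_kh^2/2). \tag{A2}
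$$

Under (a), there is $c>0$ such that the right-hand side is at most $e^{-2c|T|}$ for all $T$ under consideration. Because $\sum_{T\in\mathbb N^K}e^{-c|T|}<\infty$, the sum of $e^{c|T|}1_{F_T}\int_AR_T\,\mathrm d\Pi$ over these $T$ has finite mean, so its terms tend to zero almost surely. By the strong law, $F_T$ almost surely occurs for all large $T_k$. Together with (A1), this gives $\Pi(A\mid\mathcal D)\to0$ and proves the theorem under (a).

Under (b), let $\Pi_0$ be the product over $k$ of the priors $\phi\times\nu_k$. Each $\nu_k$ has $\theta_k$ in its support, since $\pi$ has $\Theta$ in its support. The posterior under $\Pi_0$ is a product of single-region posteriors, and (a) is automatic for a single region. Hence $\Pi_0(V_a\mid\mathcal D)\to1$ almost surely as $\min_kT_k\to\infty$. By (3) and (b), for small $a$ there is $C$ such that $\mathrm d\Pi/\mathrm d\Pi_0$ is at most $C$ everywhere and at least $1/C$ on $V_a$. Therefore

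$$
\Pi(V_a^c\mid\mathcal D)\le C^2\,\frac{\Pi_0(V_a^c\mid\mathcal D)}{\Pi_0(V_a\mid\mathcal D)}\to0\quad\text{almost surely}.\qquad\square
$$

### *Proof of Proposition 1*

After passing to a subsequence and relabelling the regions, we have $T_1=\max_kT_k$ and $T_2/T_1\to0$. Set

$$
\ell=T_2+K\log T_1,\qquad h=(2\ell/T_1)^{1/2},
$$

so that $\ell\to\infty$ and $h\to0$. For small $h$, define $v>1$ by $e^{-v/2}=e^{-1/2}-2h$. Along a further subsequence, $\ell$ increases strictly, while $v$ is below 2 and decreases strictly to 1. Linear interpolation of a distribution function gives a law $\nu$ on $(1,2)$, with positive density, such that $\nu\{(1,v)\}=e^{-\ell}$ for every term of the subsequence.

Let $\pi$ be the equal mixture of two product laws. In the first, $\tilde\theta_1\sim\nu$. In the second, $\tilde\theta_2$ is uniform on $(3,4)$. In each, all other variances are uniform on $(1,2)$. The first component gives positive mass to every neighbourhood of $\Theta$. If $\tilde\theta_2\ge3$, then

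$$
1-H_2^2\le\{2\tilde\theta_2^{1/2}/(1+\tilde\theta_2)\}^{1/2}\le(3/4)^{1/4}<15/16,
$$

so $H_2>1/4$. It thus suffices to show that $E\{\Pi(A\mid\mathcal D)\}\to0$ for $A=\{\tilde\theta_2<2\}$.

Let $F_T$ be the event that $T_1^{-1}\sum_{t\le T_1}\cos y_{1,t}\ge e^{-1/2}-h$. Hoeffding's inequality gives $P(F_T^c)\le e^{-\ell}$. Since $\tilde E(\cos y_{1,t})\le e^{-\tilde\theta_1/2}$, it also gives $\tilde P(F_T)\le e^{-\ell}$ whenever $\tilde\theta_1\ge v$. The prior law of $\tilde\theta_1$ given $A$ is $\nu$, so the change of measure in (A2) yields

$$
E\Big(1_{F_T}\int_AR_T\,\mathrm d\Pi\Big)\le\nu\{(1,v)\}+e^{-\ell}=2e^{-\ell}.
$$

For the denominator, consider the candidates with every $\tilde\lambda_k\equiv0$, with $\tilde\theta_2\in(3,4)$, and with all other variances in $(1,1+1/T_1)$. Their prior mass is at least $\eta^{-K}T_1^{1-K}/2$. For any data, each of them satisfies

$$
R_T\ge\prod_k\tilde\theta_k^{-T_k/2}\ge e^{-K/2}\,2^{-T_2}.
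$$

Consequently, for a constant $C$,

$$
E\{\Pi(A\mid\mathcal D)\}\le e^{-\ell}+C\,T_1^K\,2^{T_2}e^{-\ell}=e^{-\ell}+C(2/e)^{T_2}\to0.\qquad\square
$$

## REFERENCES

BARILETTO, N., FLORES, B. & WALKER, S. G. (2025). Posterior consistency in parametric models via a tighter notion of identifiability. arXiv:2504.11360.

BARILETTO, N. & WALKER, S. G. (2026). Posterior consistency of infinite Gaussian mixtures with Kullback–Leibler support. arXiv:2612.37389.

BARRON, A., SCHERVISH, M. J. & WASSERMAN, L. (1999). The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* **27**, 536–561.

CHOI, T. & SCHERVISH, M. J. (2007). On posterior consistency in nonparametric regression problems. *J. Mult. Anal.* **98**, 1969–1987.

CRAMÉR, H. (1936). Über eine Eigenschaft der normalen Verteilungsfunktion. *Math. Z.* **41**, 405–414.

GHOSAL, S., GHOSH, J. K. & RAMAMOORTHI, R. V. (1999). Posterior consistency of Dirichlet mixtures in density estimation. *Ann. Statist.* **27**, 143–158.

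HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Am. Statist. Assoc.* **58**, 13–30.

KIM, J. & MAK, S. (2026). Isotonic surrogate modeling for computer experiments with many input variables. arXiv:2609.35354.

ROHRBECK, C., COSTAIN, D. A. & FRIGESSI, A. (2018). Bayesian spatial monotonic multiple regression. *Biometrika* **105**, 691–707.

SAARELA, O. & ARJAS, E. (2011). A method for Bayesian monotonic multiple regression. *Scand. J. Statist.* **38**, 499–513.

SCHWARTZ, L. (1965). On Bayes procedures. *Z. Wahr. verw. Geb.* **4**, 10–26.

WALKER, S. G. & HJORT, N. L. (2001). On Bayesian consistency. *J. R. Statist. Soc. B* **63**, 811–821.

WALKER, S. G., LIJOI, A. & PRÜNSTER, I. (2005). Data tracking and the understanding of Bayesian consistency. *Biometrika* **92**, 765–778.
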